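# Three Bikes Locate Riders with Unknown Convex Walking Costs

Claude

*Autonomous unpublished manuscript*

Locational demand models infer where bike-sharing riders come from by assuming a known walking distance and a known response to it. We remove both assumptions. Each rider has her own unknown walking cost and books the cheapest available bike if its cost is within her own unknown threshold. Our main theorem requires only that each cost be continuous, vanish at the rider's origin, and have level curves that bound compact convex sets. The booking rates under almost all patterns of at most three bikes then determine the spatial distribution and the total rate of arrivals, including riders who never book. Two bikes do not suffice, even for nearly circular elliptical costs. For costs that satisfy a uniform descent condition, convex or not, we give an explicit inversion formula based on the Euler characteristic. For this class, suppose that bikes are scattered as independent Poisson patterns of intensity $B$ in $T\ge B\ge1$ periods, with a bounded arrival rate per period. The minimax bounded-Lipschitz error is then $T^{-1/10}B^{-2/5}$ up to logarithmic factors.

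*Key words:* locational demand model, bike-sharing, identifiability, convex preferences, Euler characteristic, minimax rate.

## 1. Introduction

A bike-sharing operator sees which bike was booked. It does not see where the rider started, or who gave up. Xu, Yan, Goh and Jaillet (2023) recover this hidden demand from the way bookings respond to the positions of the available bikes. Their general identifiability theorem takes as given a finite set of candidate origins and the choice probabilities at each of them. These probabilities are computed from a distance chosen by the analyst.

That distance is hard to know. The effort of reaching a bike depends on slopes, on the orientation of the streets and on where the rider is going. Two people who leave the same door may therefore rank the same bikes differently. Can trip data tell where riders come from when nobody knows what "near" means to them?

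If the city could be covered with infinitely many bikes, each rider would book at her origin. The question is whether a bounded number suffices. Each rider is now described by an unknown function, the population is an arbitrary distribution over such functions, and each rider reveals at most one anonymous choice. We obtain three results.

1. **Exactly three bikes are needed.** For every population with convex walking costs, patterns of at most three bikes identify the demand (Theorem 1). The theorem needs no smoothness, common metric, moment condition or independence between origins, costs and thresholds. Patterns of two bikes do not identify it (Proposition 1).
2. **Demand is an alternating sum of booking rates.** Under a uniform descent condition, which does not require convexity, the demand is approximated by "single bikes minus pairs plus triples" over a triangulation (Theorem 2).
3. **The formula is statistically optimal.** Under the same condition and with independent Poisson patterns, it yields a reweighting of the observed trips that attains the minimax rate in both the horizon and the fleet density, up to logarithms (Theorem 3).

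Section 2 discusses earlier work. Section 3 gives the model and the identifiability results, Section 4 treats estimation, and Section 5 concludes. Proofs are in Appendix A. Appendix B shows that, under a descent condition, the number of alternatives needed in $\mathbb R^n$ is exactly $n+1$.

## 2. Literature Review

Kabra et al. (2019), He et al. (2021), Paul et al. (2023) and Xu et al. (2023) estimate bike-sharing demand with a specified distance and a parametric response to it. Xu et al. also prove that distance rankings can be recovered from fixed stations on a line, and they note that this can fail in the plane. We work in their dockless setting. Their distance-ranking model is a special case of ours, and we allow its positive consideration radii to be unknown and its origins to follow any distribution.

The closest identification result is that of Merlo and de Paula (2017), who recover the distribution of voters' ideal points from aggregate elections under a common weighted Euclidean metric. Tatli et al. (2024) learn a population of Euclidean ideal points from one comparison per person. Canal et al. (2022) learn a shared metric from repeated comparisons. For linear utilities, see Ichimura and Thompson (1998) and Gautier and Kitamura (2013). Ge et al. (2026) show that one comparison per linear voter identifies the mean preference and two identify its distribution. In these models an individual has finitely many parameters. Here an individual is an arbitrary nested family of convex sets, and the distribution of types is not identified (Example 1), although the distribution of origins is.

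Several of our tools come from geometry. The vertex index in Section 4 is due to Banchoff (1967). Baryshnikov and Ghrist (2009) count targets by integrating against the Euler characteristic, and Lachièze-Rey (2018) obtains the Euler characteristic of smooth planar sets from three-point data. Pairs of equal parallel chords, used in Step 3 of the proof of Theorem 1, also drive the covariogram analysis of Averkov and Bianchi (2009). Lattice formulas for the Euler characteristic can be biased at sharp corners, so Theorem 1 needs a different argument.

## 3. Model and Preliminaries

**Generative Process.** A rider has a *walking cost* $d:\mathbb R^2\to[0,\infty)$ and a *threshold* $r\in(0,\infty]$. The cost vanishes at exactly one point $x$, her *origin*. A position $z$ is *acceptable* if $d(z)\le r$. Facing a bike pattern $S$, she books its cheapest bike if that bike is acceptable, and otherwise leaves.

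Riders arrive according to a Poisson process whose intensity is a finite measure $\rho$ on types, called the *population*. We assume that $x$, $r$ and $(\text{type},z)\mapsto d(z)$ are measurable. The *demand* $\mu$ is the image of $\rho$ under the origin map. Its mass $\lambda$ is the total arrival rate, and $\mu/\lambda$ gives the location weights.

**Definition 1.** A rider is *convex* if $d$ is continuous and, for every $\tau>0$, the set $K_\tau=\{d\le\tau\}$ is compact and convex with interior $\{d<\tau\}$.

The function $d$ itself need not be convex. The sets $K_\tau$ may have sharp corners and may change shape with $\tau$.

**Definition 2.** Fix $\kappa\in(0,1/10]$. A rider is *$\kappa$-regular* if $r\ge\kappa$ and the following hold.

- **(R1)** $\kappa|z-x|\le d(z)\le|z-x|/\kappa$ for all $z$.
- **(R2)** For every $y\ne x$ there is an arc of directions of length $\pi/3+\kappa$ along each of which $d$ is strictly decreasing throughout the disc with center $y$ and radius $\kappa|y-x|$.

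For small $\kappa$ this covers Euclidean distance, Manhattan distance in any orientation, ellipses of bounded eccentricity and many nonconvex costs. A population is convex, or $\kappa$-regular, if all its riders are.

Under either definition the level sets of $d$ are Lebesgue null. For (R2), this holds because locally every line in a suitable direction meets a level set at most once. Tie-breaking is therefore irrelevant for almost every pattern.

**Data and Observations.** The operator observes patterns and bookings. It does not observe origins, costs, thresholds, identities or riders who leave.

### 3.1. Model Formulation

Under pattern $S$, bike $b$ is booked at rate
$$\Lambda(S,b)=\rho\{d(b)\le r,\ d(b)<d(b')\text{ for all }b'\in S\setminus\{b\}\}.$$
We say that *$k$ bikes identify the demand* in a class of populations if any two members whose rates agree for Lebesgue-almost every pattern of at most $k$ bikes have the same $\mu$. This corresponds to a dockless system whose patterns have a positive density. The rates for a larger fleet determine those for a smaller one, by sending bikes to infinity.

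We measure error by
$$\|\nu\|_{\rm BL}=\sup\Big\{\int\varphi\,d\nu:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$
Between probability measures on the unit square this is the Wasserstein 1-distance. It also controls the error in $\lambda$.

### 3.2. Identifiability of the Demand

**Theorem 1 (Identifiability).** *Three bikes identify the demand in the class of all convex populations. For any fixed $\eta>0$, patterns of diameter less than $\eta$ suffice.*

In particular, the lost demand $\lambda-\sum_b\Lambda(S,b)$ is identified for every observed pattern.

The proof counts the riders whose origins lie above a given line. Each rider has one level curve that cuts a chord of length $\varepsilon$ from the line. Two bikes locate this chord, and the third probes the level curve nearby. For almost every line, the magnified curve converges to a wedge as $\varepsilon\to0$. The wedge opens toward the rider's origin, and the mass of upward wedges can be read from the aggregate. A companion argument counts the riders who cannot reach the line. Each rider's contribution is bounded throughout, which is why no moment condition is needed.

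**Proposition 1 (Two Bikes Do Not Suffice).** *There are two populations with different demands and equal rates under every pattern of one or two distinct bikes. Both consist of riders with $r=\infty$ and $d(z)=\sqrt{(z-x)^\top H(z-x)}$, where the rider-specific matrix $H$ is arbitrarily close to the identity.*

Independent logit shocks to individual bikes fall outside our generative process. They can be handled if bikes may be stacked.

**Corollary 1 (Logit Riders).** *Suppose that each rider has her own cost $d$ as in Definition 1 and her own intercept $\beta_0\in\mathbb R$, and books $b$ with probability $e^{\beta_0-d(b)}/(1+\sum_{b'\in S}e^{\beta_0-d(b')})$. Then the rates for almost every three parking spots, with all numbers of bikes at each spot, determine $\mu$.*

Not every quantity of interest is identified.

**Example 1 (Local Service Levels).** Take two equally frequent types with different origins inside the unit disc. Inside the disc, each cost is the gauge of the disc about the rider's origin. Outside, both costs equal $|z|$. Assign the thresholds 2 and 3 to the types in either order. If some bike lies in the disc, thresholds play no role. Otherwise, origins play no role. The two assignments thus give the same rates for patterns of every size, but they disagree about which origin loses more riders. Location-specific stockout ratios need assumptions beyond convexity.

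## 4. Estimation Procedures

Let $\mathcal R_\kappa$ be the class of $\kappa$-regular populations with origins in $\mathcal P=[0,1]^2$ and $\lambda\le2$. Constants $c$ and $C$, and those implicit in $\lesssim$, depend only on $\kappa$.

### 4.1. An Inversion Formula

Take the equilateral triangular lattice with edge length $h$. Its *faces* $\sigma$ are its vertices, edges and triangles, viewed as sets of $|\sigma|\in\{1,2,3\}$ vertices. Let $D_v$ be the disc of radius $\kappa h/10$ about vertex $v$. Draw $Z_v$ uniformly from $D_v$, independently over $v$, and put $Z_\sigma=\{Z_v:v\in\sigma\}$. Define
$$E_h=\sum_{v:\ \operatorname{dist}(v,\mathcal P)\le2h/\kappa}\ \sum_{\sigma\ni v}(-1)^{|\sigma|-1}\Lambda(Z_\sigma,Z_v)\,\delta_{Z_v}.\tag{1}$$

**Theorem 2 (Inversion and Stability).** *If $\rho\in\mathcal R_\kappa$ and $h\le\kappa^3/3$, then $\|E_h-\mu\|_{\rm BL}\le Ch$ almost surely. If the rates of two populations in $\mathcal R_\kappa$ differ by at most $\varepsilon$ for almost every pattern of at most three bikes, then their demands are within $C\varepsilon^{1/3}$.*

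To see the cancellation, follow one rider. A vertex far from her origin typically beats three consecutive neighbors and receives weight $1-3+2=0$. Her best vertex beats all six and receives $1-6+6=1$.

### 4.2. Estimation from a Scattered Fleet

The operator need not withdraw the rest of its fleet to use (1). Suppose that in each of $T$ unit periods the pattern is an independent Poisson process on the plane with known intensity $B$, held fixed during the period. On average, $B$ bikes then lie in $\mathcal P$. Let $n_v(S)$ be the number of bikes in $D_v$, and let $m=B|D_v|$ be its mean.

**Algorithm 1 (Euler Reweighting of Trips).**

1. Set $h=T^{-1/10}B^{-2/5}$ and $R=10\kappa^{-2}\sqrt{(\log T)/B}$.
2. Tile the plane with squares of side $R$, and retain the tiles within distance $R$ of $\mathcal P$.
3. For each retained tile $Q$, choose a lattice parallelogram of diameter at most $20R$ that contains the $R$-neighborhood of $Q$. Let $\mathcal K_Q$ be its set of faces, and define
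$$W_Q(S)=\sum_{\sigma\in\mathcal K_Q}(-1)^{|\sigma|-1}\prod_{v\in\sigma}\frac{n_v(S)}m.$$
4. For each booking of a bike $b$ in a retained tile $Q$ under pattern $S$, place mass $W_Q(S)/T$ at the point of $\mathcal P$ nearest to $b$. Output the resulting signed measure $\hat\mu$.

**Theorem 3 (Minimax Rate).** *Under this sampling scheme, for $T\ge C$ and $1\le B\le T$,*
$$\frac{c\,(\log T)^{-1/5}}{T^{1/10}B^{2/5}}\ \le\ \inf_{\tilde\mu}\sup_{\rho\in\mathcal R_\kappa}\mathbb E\|\tilde\mu-\mu\|_{\rm BL}\ \le\ \sup_{\rho\in\mathcal R_\kappa}\mathbb E\|\hat\mu-\mu\|_{\rm BL}\ \le\ \frac{C(\log T)^{3/2}}{T^{1/10}B^{2/5}}.$$
*The infimum is over all estimators. The lower bound also holds over the convex populations in $\mathcal R_\kappa$.*

The rate equals the spacing between bikes, $B^{-1/2}$, times $(T/B)^{-1/10}$. Riders can thus be located more finely than the bike spacing without knowing their walking costs. The gain is slow because, in the worst case, it requires three bikes to be parked close together.

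## 5. Concluding Remarks

Convexity of walking costs is enough for aggregate bookings to reveal where riders come from and how many are lost, and three bikes are necessary and sufficient for this. Theorem 1 is an identification result, and we claim no rate over all convex populations. Theorem 3 leaves a logarithmic gap. It also assumes independent patterns of known law, so it does not cover patterns generated by the riders' own trips. Whether $n+1$ alternatives suffice for all convex populations in $\mathbb R^n$, $n\ge3$, remains open.

## References

Averkov G, Bianchi G (2009) Confirmation of Matheron's conjecture on the covariogram of a planar convex body. *J. Eur. Math. Soc.* 11.

Banchoff T (1967) Critical points and curvature for embedded polyhedra. *J. Differential Geom.* 1.

Baryshnikov Y, Ghrist R (2009) Target enumeration via Euler characteristic integrals. *SIAM J. Appl. Math.* 70.

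Canal G, Mason B, Vinayak RK, Nowak R (2022) One for all: Simultaneous metric and preference learning over multiple users. *NeurIPS*.

Caracciolo S, Sokal AD, Sportiello A (2013) Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. *Adv. Appl. Math.* 50.

Gautier E, Kitamura Y (2013) Nonparametric estimation in random coefficients binary choice models. *Econometrica* 81.

Ge L, Halpern D, Kehne G, Vorobeychik Y (2026) Linear social choice with few queries: A moment-based approach. arXiv:2603.19510.

He P, Zheng F, Belavina E, Girotra K (2021) Customer preference and station network in the London bike-share system. *Management Sci.* 67.

Ichimura H, Thompson TS (1998) Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *J. Econometrics* 86.

Kabra A, Belavina E, Girotra K (2019) Bike-share systems: Accessibility and availability. *Management Sci.* 66.

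Lachièze-Rey R (2018) Bicovariograms and Euler characteristic of regular sets. *Math. Nachr.* 291.

Last G, Penrose M (2017) *Lectures on the Poisson Process* (Cambridge University Press).

Merlo A, de Paula Á (2017) Identification and estimation of preference distributions when voters are ideological. *Rev. Econom. Stud.* 84.

Paul A, Flynn K, Overney C (2023) Estimating censored spatial-temporal demand with applications to shared micromobility. arXiv:2303.09971.

Tatli G, Chen Y, Vinayak RK (2024) Learning populations of preferences via pairwise comparison queries. *AISTATS*, PMLR 238.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Xu A, Yan C, Goh CY, Jaillet P (2023) A locational demand model for bike-sharing. Version of May 2023. Later published in *Manufacturing Service Oper. Management*, doi:10.1287/msom.2023.0306.

## Appendix A: Proofs of Technical Results

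### A.1. Identifiability

Given a direction $e$, we use coordinates in which $e=(1,0)$, and we call the second coordinate the height. For distinct $\alpha,\beta\in[-\infty,\infty]$, define the *wedge*
$$G(\alpha,\beta)=\{y:\ y_2\ne0,\ \alpha y_2<y_1<1+\beta y_2\}.$$
It is *upward* if $\alpha<\beta$ and *downward* otherwise. For example, $G(-\infty,\infty)$ is the upper half-plane. Convergence of sets means almost-everywhere convergence of their indicators.

**Lemma A.1.** *Let $M$ be a finite signed measure on $\{\alpha\ne\beta\}$. If $M\{(\alpha,\beta):y\in G(\alpha,\beta)\}=0$ for almost every $y$, then $M\{\alpha<\beta\}=0$.*

*Proof.* For $y_2>0$ put $u=y_1/y_2$ and $v=(y_1-1)/y_2$. This maps the upper half-plane diffeomorphically onto $\{u>v\}$. Hence
$$M\{\alpha<u,\ \beta>v\}=0\quad\text{for almost every }u>v.$$
Mixed differences show that $M$ vanishes on almost every rectangle inside $U=\{-\infty<\beta<\alpha<\infty\}$, so $M$ restricted to $U$ is zero. Letting $u\to\infty$ and $v\to-\infty$ gives $M\{\alpha<\infty,\beta>-\infty\}=0$. This last set is the disjoint union of $U$ and $\{\alpha<\beta\}$. ∎

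Fix a convex rider. The pairs $(a,b)$ with $d(a)=d(b)$ form a null set. By Fubini's theorem, $d$ is therefore nonconstant on every segment of almost every line $\ell$. On such a line it decreases strictly to a minimum $\tau_0$ and then increases strictly.

For each $\varepsilon>0$ there is thus a unique level $\tau_\varepsilon$ for which $K_{\tau_\varepsilon}\cap\ell$ is a chord $[a_\varepsilon,a_\varepsilon+\varepsilon e]$, where $e$ is the direction of $\ell$. The level $\tau_\varepsilon$ is strictly increasing in $\varepsilon$ and tends to $\tau_0$ as $\varepsilon\downarrow0$. Put
$$G_\varepsilon=(K_{\tau_\varepsilon}-a_\varepsilon)/\varepsilon.$$
The set being magnified changes with $\varepsilon$, so its convergence needs proof.

**Lemma A.2.** *For each convex rider and almost every directed line $\ell$, the set $G_\varepsilon$ converges to a wedge as $\varepsilon\downarrow0$. The wedge is upward if her origin is above $\ell$ and downward if it is below.*

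*Proof.* Fix a direction for which almost every horizontal line has a unique minimizer of $d$. By reflection it suffices to treat heights $t<x_2$.

Let $(z(t),t)$ be the minimizer at height $t$, and let $K^t$ be the sublevel set whose boundary passes through it. This is the lowest point of $K^t$. The left and right boundaries of $K^t$ are, respectively, a convex and a concave function of height. Let $\alpha(t)<\beta(t)$ be their derivatives at height $t$, possibly infinite. Then
$$z(t)+\alpha(t)(s-t)\le p\le z(t)+\beta(t)(s-t)\quad\text{for }(p,s)\in K^t,\ s>t.\tag{A.1}$$

Almost every $t$ has the following two properties.

- **(a)** The measurable function $(\alpha,\beta)$ is approximately continuous at $t$. That is, it is continuous at $t$ along a set of density one.
- **(b)** If $\alpha(t)$ is finite, then $z(t)-z(t')=O(t-t')$ whenever $t'\uparrow t$ with $\alpha(t')\to\alpha(t)$. The same holds with $\beta$ in place of $\alpha$.

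For (b), take $t'<t$ in the set $\{\alpha\ge-N\}$. Since $K^t\subset K^{t'}$, (A.1) gives $z(t)\ge z(t')-N(t-t')$. So $z(t)+Nt$ is monotone on this set, and it has a finite derivative relative to the set almost everywhere. Now take the union over integers $N$. The argument for $\beta$ is symmetric.

Fix such a $t$ and write $\alpha,\beta$ for its slopes. Let $L$ and $U$ be the left and right boundary functions of $K_{\tau_\varepsilon}$, and let $t-\delta$ be its lowest height. Then $\delta\downarrow0$, $U(t)-L(t)=\varepsilon$ and $L(t)\le z(t)\le U(t)$. We claim that
$$\frac{L(q)-L(p)}{q-p}\le\alpha+o(1),\qquad\frac{U(q)-U(p)}{q-p}\ge\beta-o(1),\tag{A.2}$$
uniformly over $t-\delta\le p\le t$ and $p<q\le t+o(1)$. For an infinite slope, this means divergence to that slope.

Indeed, fix $s>t$ close to $t$. By convexity the first quotient is eventually at most $(L(s)-L(t))/(s-t)$. Here $L(s)$ is at most the left boundary of $K^t$ at height $s$, and $L(t)\to z(t)$. Let $\varepsilon\downarrow0$ and then $s\downarrow t$. The second inequality is symmetric.

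By (a), we can choose $t'\le t-\delta$ with $t'=t-\delta-o(\delta)$ and $(\alpha(t'),\beta(t'))\to(\alpha,\beta)$. Since $K_{\tau_\varepsilon}\subset K^{t'}$, we may apply (A.1) at $t'$ to $K_{\tau_\varepsilon}$.

*Both slopes finite.* By (A.1), both $L(t-\delta)$ and $U(t-\delta)$ equal $z(t')+o(\delta)$. Combining (A.1) and (A.2) gives, for $0\le s=O(\delta)$,
$$L(t-\delta+s)=z(t')+\alpha s+o(\delta),\qquad U(t-\delta+s)=z(t')+\beta s+o(\delta).$$
Hence $\varepsilon/\delta\to\beta-\alpha$ and $G_\varepsilon\to G(\alpha,\beta)$.

*Some slope infinite.* Applying (A.2) on $[t-\delta,t]$ gives $\delta=o(\varepsilon)$. So $G_\varepsilon$ eventually omits each point with $y_2<0$, as does $G(\alpha,\beta)$. For $y_2>0$ it remains to show that the difference quotients of $L$ and $U$ over $[t,t+\varepsilon y_2]$ tend to $\alpha$ and $\beta$. For an infinite slope this is (A.2). If $\alpha$ is finite, then (A.1) and (b) give
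$$L(t+\varepsilon y_2)\ge z(t')+\alpha(t')(t+\varepsilon y_2-t')=z(t)+\alpha\varepsilon y_2+o(\varepsilon).$$
Since $z(t)\ge L(t)$, this is the reverse of the first inequality in (A.2). A finite $\beta$ is treated in the same way. ∎

**Proof of Theorem 1.** Let $\rho$ and $\rho'$ be convex populations with the same rates, and put $\Delta=\rho-\rho'$. We repeatedly use the following consequence of Fubini's theorem. A property that holds for each rider at almost every parameter value holds, at almost every parameter value, for $(\rho+\rho')$-almost every rider.

*Step 1: probing a level curve.* Fix a point $a_0$, a vector $\varepsilon e$, a point $y$ written in the coordinates of $e$, and an integer $n\ge2$. For $i\in\mathbb Z$ put
$$a_i=a_0+i\varepsilon e/n,\qquad c_i=a_i+\varepsilon y,$$
and let $\ell$ be the line through the $a_i$. Write $[a\mid b,c]$ for the indicator that a given rider books $a$ from $\{a,b,c\}$. Consider
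$$\begin{aligned}X_n={}&\sum_i\big([a_{i+n}\mid a_i,c_i]-[a_{i+n}\mid a_{i+1},c_i]\big)\\&+\sum_i\big([a_{i+1}\mid a_{i+n+1},c_i]-[a_{i+1}\mid a_{i+n},c_i]\big).\end{aligned}$$
Each triple is the image of $(a_0,\varepsilon e,y)$ under a local diffeomorphism. So for almost all parameter values, ties are negligible and every bracket has $\Delta$-integral zero.

For $i<j$ let $I(i,j)=\mathbf 1\{d(a_j)<d(a_i)\}$. Since $d$ is unimodal on $\ell$, $I$ is nonincreasing in each argument. Along the sequence
$$\dots,\ (i,i+n),\ (i+1,i+n),\ (i+1,i+n+1),\ \dots$$
it therefore drops from 1 to 0 exactly once.

Each difference in $X_n$ corresponds to one step of this sequence. It equals the drop of $I$ at that step, multiplied by the indicator that the point held fixed in the step is acceptable and cheaper than $c_i$. The differences are thus nonnegative, $X_n\in\{0,1\}$, and termwise integration gives $\int X_n\,d\Delta=0$.

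At the drop, $a_\varepsilon$ lies between $a_i$ and $a_{i+1}$. As $n\to\infty$, the cost of the fixed point tends to $\tau_\varepsilon$, and $c_i\to a_\varepsilon+\varepsilon y$. For almost all parameter values we have $\tau_\varepsilon\ne r$ and $y\notin\partial G_\varepsilon$, so
$$X_n\to\mathbf 1\{\tau_\varepsilon<r,\ y\notin G_\varepsilon\}.$$
Omitting $c_i$ gives the limit $\mathbf 1\{\tau_\varepsilon<r\}$ instead. By dominated convergence and subtraction,
$$\Delta\{\tau_\varepsilon<r,\ y\in G_\varepsilon\}=0\quad\text{for almost every }(\ell,\varepsilon,y).\tag{A.3}$$

*Step 2: riders who can reach the line.* For almost every $\ell$, let $\varepsilon\downarrow0$ along a sequence for which (A.3) holds at almost every $y$. Then $\mathbf 1\{\tau_\varepsilon<r\}\to\mathbf 1\{\tau_0<r\}$. By Lemma A.2 and dominated convergence, Lemma A.1 applies to the image of $\Delta$, restricted to $\{\tau_0<r\}$, under the map that sends a rider to her limiting wedge.

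Let $A=\{d\le r\}$, and let $\underline a\in[-\infty,x_2)$ be its lowest height. A line of height $t<x_2$ has $\tau_0<r$ exactly when $\underline a<t$. Hence, for almost every direction and almost every $t$,
$$\Delta\{\underline a<t<x_2\}=0.\tag{A.4}$$

*Step 3: riders who cannot reach the line.* The total booking rate under $S$ is $\rho\{A\cap S\ne\emptyset\}$. Inclusion–exclusion gives
$$\int\mathbf 1_A(b)\mathbf 1_A(c)\mathbf 1_A(p)\,d\Delta=0\quad\text{for almost every }(b,c,p).\tag{A.5}$$
Apply $\partial_{b_1}\partial_{c_2}-\partial_{b_2}\partial_{c_1}$ in the sense of distributions. Riders with $r=\infty$ contribute nothing. For the others $A$ is a convex body, and the operator sends $\mathbf 1_A(b)\mathbf 1_A(c)$ to the measure
$$\det(\mathbf n(b),\mathbf n(c))\,ds(b)\,ds(c)\quad\text{on }\partial A\times\partial A,\tag{A.6}$$
where $\mathbf n$ is the outer normal and $s$ is arc length. The map $(b,c)\mapsto w=c-b$ has Jacobian $|\det(\mathbf n(b),\mathbf n(c))|$.

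Take $w\neq0$ in the interior of $A-A$, parallel to none of the countably many segments in $\partial A$, and regard it as horizontal. The width of $A$ is a concave function of height that vanishes at both ends. So exactly two chords have vector $w$: a lower one starting at $b_-(w)$ and an upper one starting at $b_+(w)$. The determinant has the sign of the derivative of the width. It is therefore positive at the lower chord and negative at the upper one. By the area formula, (A.6) equals
$$\int_{A-A}\big(\delta_{(b_-,\,b_-+w)}-\delta_{(b_+,\,b_++w)}\big)\,dw.$$

Test the differentiated identity (A.5) against $\varphi(b)\psi(c-b,p-b)$, where $\varphi$ and $\psi$ are smooth and compactly supported. We obtain, for almost every $(w,q)$,
$$\int_{\{r<\infty,\ w\in A-A\}}\big[\varphi(b_-)\mathbf 1_A(b_-+q)-\varphi(b_+)\mathbf 1_A(b_++q)\big]\,d\Delta=0.$$

Put $w=\varepsilon e$ and $q=\varepsilon y$. For almost every $e$, let $\varepsilon\downarrow0$ along a sequence for which this holds at almost every $y$. The points $b_-$ and $b_+$ converge to the lowest and highest points of $A$. The difference quotients of the boundary of the fixed set $A$ converge to its one-sided derivatives at those points. Hence $(A-b_-)/\varepsilon$ converges to an upward wedge and $(A-b_+)/\varepsilon$ to a downward one. Dominated convergence and Lemma A.1 give
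$$\int_{\{r<\infty\}}\varphi(\text{lowest point of }A)\,d\Delta=0.$$
Using a countable dense family of functions $\varphi$, we conclude that for almost every direction and every real $t$,
$$\Delta\{\underline a\ge t\}=0.\tag{A.7}$$

*Step 4: conclusion.* Adding (A.4) and (A.7) gives $\Delta\{x_2>t\}=0$ for almost every direction and almost every $t$. The two demands thus have the same projection in almost every direction. Their Fourier transforms agree on a dense set, so the demands are equal. For each $y$ we used only arbitrarily small $\varepsilon$, which proves the claim about diameters. ∎

**Proof of Proposition 1.** Parametrize riders by $\theta=(H_{11},H_{12},H_{22},g_1,g_2)$, where $g=Hx$. For $a\ne b$, put $u=(a+b)/2$ and $w=a-b$. Then
$$\tfrac12\big(d(a)^2-d(b)^2\big)=\langle\xi,\theta\rangle,\qquad\xi=(u_1w_1,\ u_1w_2+u_2w_1,\ u_2w_2,\ -w_1,\ -w_2).$$
Consider the operator
$$\mathcal D=\partial_{g_2}^2\partial_{H_{11}}-\partial_{g_1}\partial_{g_2}\partial_{H_{12}}+\partial_{g_1}^2\partial_{H_{22}}.$$
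Its symbol at $\xi$ is
$$w_2^2u_1w_1-w_1w_2(u_1w_2+u_2w_1)+w_1^2u_2w_2=0.$$
So $\mathcal D$ annihilates, as a distribution, every bounded function of $\langle\xi,\theta\rangle$. This includes the indicator of choosing $a$ over $b$.

On the other hand, $|x|^2=g^\top H^{-2}g$ and $(I+E)^{-2}=I-2E+O(\|E\|^2)$. Hence $\mathcal D|x|^2=4$ at $H=I$.

Take a small ball about $(H,g)=(I,0)$ on which $\mathcal D|x|^2>0$. Let $f_0$ be its uniform density, and let $\psi\ge0$ be a nonzero smooth function supported inside it. For small $\gamma>0$,
$$f_\pm=f_0\pm\gamma\,\mathcal D\psi\tag{A.8}$$
are probability densities whose ratio lies in $[1/2,2]$. Integration by parts shows that they give the same rates for one or two bikes, but different means of $|x|^2$. ∎

**Proof of Corollary 1.** Put $\lfloor Nt_j\rfloor$ bikes at spot $j$, whose cost is $d_j$, and let $N\to\infty$. The total rate at spot 1 tends to $\int t_1e^{-d_1}/\sum_jt_je^{-d_j}\,d\rho$. As a function of $(\log(t_1/t_j))_{j=2,3}$, this is the distribution function, with total mass $\lambda$, of
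$$(d_1-d_j+\epsilon_j-\epsilon_1)_{j=2,3},$$
where the $\epsilon_j$ are independent standard Gumbel variables. The noise has characteristic function $\Gamma(1-iu)\Gamma(1-iv)\Gamma(1+iu+iv)$, which has no zeros. Deconvolution therefore determines the $\rho$-distribution of $(d_1-d_2,d_1-d_3)$. This gives the rates, under at most three bikes, of riders who have the same costs and $r=\infty$ and who book the cheapest bike. Apply Theorem 1. ∎

### A.2. Estimation

Fix a $\kappa$-regular rider, and give vertex $v$ the cost $d(Z_v)$. Almost surely there are no ties. Call $v$ *near* if $|v-x|\le2h/\kappa$, and *far* otherwise. Define
$$\iota(v)=\sum_{\sigma\ni v}(-1)^{|\sigma|-1}\mathbf 1\{v\text{ is the cheapest vertex of }\sigma\}.$$

**Lemma A.3.** *We have $|\iota(v)|\le2$ for all $v$, $\iota(v)=0$ for far $v$, and $\sum_v\iota(v)=1$.*

*Proof.* The six neighbors of $v$ form a cycle. Let $\mathcal U_v$ and $\mathcal L_v$ be the subgraphs induced by the costlier and the cheaper neighbors. With $\chi$ denoting the Euler characteristic, $\iota(v)=1-\chi(\mathcal U_v)$. Either the two subgraphs consist of the same number of paths, at most three, or one is empty and the other is the whole cycle. In both cases
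$$\iota(v)=1-\chi(\mathcal L_v)\quad\text{and}\quad|\iota(v)|\le2.$$

Let $v$ be far. Its displaced position and those of its neighbors lie in the disc of (R2) about $y=v$. The arc in (R2) contains a lattice direction $e_0$ with margin $\kappa/2$ on both sides. Displacement turns an edge by at most $\arcsin(\kappa/5)<\kappa/2$. So, among these seven vertices, every step by $e_0$ lowers the cost.

Number the edge vectors $e_0,\dots,e_5$ cyclically. Then $v+e_0$ is cheaper than $v$, and $v+e_3$ is costlier. Since $e_1=e_2+e_0$, if $v+e_2$ is cheaper than $v$, so is $v+e_1$. The same holds for $e_4$ and $e_5$. Hence $\mathcal L_v$ is a single path and $\iota(v)=0$.

By (R1), the vertices can be listed in increasing order of cost. Add them in this order, each with the faces it completes. Adding $v$ attaches a cone over $\mathcal L_v$ and changes $\chi$ by $\iota(v)$. After the last near vertex, every cone is attached along a path, so every further inclusion is a homotopy equivalence. The union of the complexes is the plane. The complex at that stage thus has the homology of a point, and $\sum_v\iota(v)=1$. ∎

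**Proof of Theorem 2.** Near vertices cost at most $3h/\kappa^2\le\kappa\le r$, so they are acceptable. They all appear in (1). By Lemma A.3, a rider therefore contributes $\sum_{v\text{ near}}\iota(v)\delta_{Z_v}$. This measure has mass 1 and total variation at most $C$, and it is supported within $Ch$ of $x$. It is thus within $Ch$ of $\delta_x$. Integrating over $\rho$ proves the first claim.

Formula (1) has $O(h^{-2})$ terms, so the two demands in the second claim are within $C(h+\varepsilon h^{-2})$. Take $h=\varepsilon^{1/3}$, or let $h\to0$ if $\varepsilon=0$. If $\varepsilon^{1/3}>\kappa^3/3$, the claim follows from $\lambda\le2$. ∎

**Proof of Theorem 3.** For the parameters of Algorithm 1, we have $T^{-1/2}\le h\le B^{-1/2}\le R/100$. Also $h\le\kappa^3/3$ for large $T$.

*Bias.* Fix a rider, and let $\Pi$ be the projection onto $\mathcal P$. The discs $D_v$ are disjoint, so the multivariate Mecke equation (Last and Penrose 2017, Chapter 4) gives, for bounded $F$,
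$$\mathbb E\Big[F(S)\prod_{v\in\sigma}\frac{n_v(S)}m\Big]=\mathbb E\,F(S\cup Z_\sigma),$$
where $Z$ is independent of $S$. Her expected contribution to $T\hat\mu$ is therefore the mean of
$$\sum_\sigma(-1)^{|\sigma|-1}\mathbf 1\{\sigma\in\mathcal K_{Q(b_\sigma)}\}\,\delta_{\Pi b_\sigma}.\tag{A.9}$$
Here $b_\sigma$ is her choice from $S\cup Z_\sigma$, and $Q(b)$ is the tile containing $b$. A term is zero if she leaves or if the tile is not retained.

Let $\mathcal G$ be the event that $S$ has a bike within $\kappa^2R/10$ of $x$. Then $\mathbb P(\mathcal G^c)\le T^{-3}$. At most $C(1+R)^2h^{-2}\lesssim T\log T$ faces enter (A.9), so $\mathcal G^c$ contributes $O(h)$.

On $\mathcal G$, let $b^*$ be her cheapest bike in $S$. By (R1), every point of cost at most $d(b^*)$ is within $R/10$ of $x$. Call $v$ *winning* if $Z_v$ is acceptable and cheaper than $b^*$. The faces that contain a winning vertex contribute
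$$\sum_{v\text{ winning}}\iota(v)\delta_{\Pi Z_v}.$$
All these faces belong to $\mathcal K_{Q(b^*)}$, whose signed face count is 1. So if $b^*$ is acceptable, the other faces contribute
$$\Big(1-\sum_{v\text{ winning}}\iota(v)\Big)\delta_{\Pi b^*},$$
and otherwise they contribute nothing.

If every near vertex is winning, Lemma A.3 shows that the first contribution has mass 1 and the second vanishes. If not, $b^*$ is cheaper than some near vertex, so it is acceptable and within $Ch$ of $x$. In both cases (A.9) has mass 1 and bounded total variation, and it is supported within $Ch$ of $x$. Thus $\|\mathbb E\hat\mu-\mu\|_{\rm BL}\lesssim h$.

*Variance.* The weight $W_Q$ has mean 1 and $O(R^2/h^2)$ terms. Each term has second moment at most $(1+1/m)^3\lesssim(Bh^2)^{-3}$ and is independent of all but $O(1)$ others. Hence
$$\mathbb EW_Q^2\lesssim V:=(Bh^2)^{-4}\log T,\qquad\sqrt{V/T}=h\sqrt{\log T}.$$

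Only $O(1)$ tiles lie within $30R$ of a rider's origin. A booking in any other tile $Q$ requires $\mathcal G^c$, which is independent of $W_Q$, and there are $O(T)$ retained tiles. So the weight given to any one rider has second moment $O(V)$.

Let $\mathcal A_j$ be the partition of $\mathcal P$ into $4^j$ dyadic squares, and put $\nu=\hat\mu-\mathbb E\hat\mu$. The periods are independent, and the number of arrivals in a period has bounded second moment. Therefore $\sum_{A\in\mathcal A_j}\mathbb E\nu(A)^2\lesssim V/T$. By Cauchy–Schwarz,
$$\sum_{A\in\mathcal A_j}\mathbb E|\nu(A)|\lesssim2^j\sqrt{V/T}.$$
Telescoping a Lipschitz function through its values at the centers of the squares gives
$$\|\nu\|_{\rm BL}\lesssim\sum_{j=0}^J2^{-j}\sum_{A\in\mathcal A_j}|\nu(A)|+2^{-J}|\nu|(\mathcal P).$$
Take $J=\lceil\log_2T\rceil$ and use $\mathbb E|\nu|(\mathcal P)\lesssim\sqrt V$. This yields $\mathbb E\|\nu\|_{\rm BL}\lesssim h(\log T)^{3/2}$ and proves the upper bound.

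*Lower bound: construction.* Now put $h=c_0T^{-1/10}B^{-2/5}(\log T)^{-1/5}$ with $c_0$ small, and let $a=Bh^2\le1$. All thresholds are infinite. Start with unit mass of Euclidean riders, uniform on $\mathcal P$. Choose $N\asymp h^{-2}$ disjoint discs $O_i$ of radius $h$ in $[1/4,3/4]^2$, and add a group of riders of mass $h^2$ for each disc. The total mass is at most 2.

In coordinates that make $O_i$ the unit disc, a member of group $i$ has cost $h$ times
$$\max\Big\{\tfrac12\sqrt{(z-x)^\top H(z-x)},\ \zeta(|z|)\Big\}.$$
Here $\zeta=0$ on $[0,1-\eta]$, $\zeta(s)=s$ for $s\ge1$, and $\zeta$ is linear in between, with $\eta=a^3/2$. The parameters $(H,g)$ follow $f_+$ or $f_-$ from (A.8), according to a sign $\omega_i$.

These riders are convex. They are also $\kappa$-regular if the ball in (A.8) is small. Condition (R1) is immediate. For (R2), center the arc at the direction of $x-y$. At every $z$ in the relevant disc, its directions make an angle less than $\pi/4$ with $x-z$. Along them the first term decreases strictly, and so does $|z|$ wherever $|z|\ge1/2$.

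*Lower bound: information.* Flip one sign $\omega_i$, and let $\Lambda,\Lambda'$ be the two sets of rates. Given the pattern, booking counts are independent Poisson variables. The Kullback–Leibler divergence per period is therefore at most $\mathbb EY$, where
$$Y=\sum_{b\in S}\frac{(\Lambda(S,b)-\Lambda'(S,b))^2}{\Lambda'(S,b)}.$$
Because $f_+/f_-\in[1/2,2]$, we always have $Y\le h^2$.

With probability $O(a^4)$, either $O_i$ contains at least four bikes, or its outer annulus of relative width $\eta$ contains a bike. Exclude these events. If $O_i$ is empty, every member of the group books the bike nearest its center. Otherwise the group chooses among the bikes in $O_i$ by elliptical cost. By Proposition 1, $Y=0$ unless $O_i$ contains exactly three bikes, an event of probability $O(a^3)$.

Condition on this event, and let $b$ be one of the three bikes. Only these bikes contribute to $Y$. Let $\vartheta$ be $\pi$ minus the angle of their triangle at $b$. Let $s$ be the smaller of $1/4$ and the distance from $b$ to the nearest bike outside $O_i$. The Voronoi cell of $b$ contains a sector of angle $\vartheta$ and radius $s/2$ that lies inside $\mathcal P$. The Euclidean riders therefore ensure that $\Lambda'(S,b)\ge\vartheta s^2/8$, so the term of $b$ in $Y$ is at most
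$$h^2\min\{1,\ 8a/(\vartheta Bs^2)\}.$$

Given $b$, the directions to the other two bikes are independent with bounded densities, so $\mathbb P(\vartheta\le u)\lesssim u$. Independently, $\mathbb P(Bs^2\le u)\lesssim u$. Hence $\mathbb P(\vartheta Bs^2\le u)\lesssim u\log(e/u)$ for $u\le1$, and the minimum above has mean $O(a\log^2(e/a))$.

The divergence over $T$ periods is thus at most
$$CTh^2a^4\log^2(e/a)=CTB^4h^{10}\log^2(e/a),$$
which is at most 1 when $c_0$ is small.

*Lower bound: separation.* In the coordinates of $O_i$, let $\varphi_i=\frac h2\min\{|z|^2,(1-|z|)_+\}$. In the original coordinates, every sum $\sum_i\pm\varphi_i$ is 1-Lipschitz and bounded by 1. Hence
$$\|\tilde\mu-\mu\|_{\rm BL}\ge\sum_i\Big|\int\varphi_i\,d(\tilde\mu-\mu)\Big|.$$
The integral $\int\varphi_i\,d\mu$ depends only on $\omega_i$, and its two values differ by $ch^3$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that if all single-sign flips have divergence at most 1, then every estimator gets at least $cN$ signs wrong in expectation under some sign vector. The risk is therefore at least $cNh^3\ge c'h$. ∎

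## Appendix B: Additional Results

### B.1. Higher Dimensions

Locational models also describe products with $n\ge2$ attributes. Let $e_0,\dots,e_n$ be the vertices of a regular simplex centered at the origin of $\mathbb R^n$. Let $\theta_n<\pi/2$ be the largest angle between a direction and the nearest of the vectors $\pm e_i$, so that $\theta_2=\pi/6$. Define $\kappa$-regularity as before, with the arc in (R2) replaced by a cone of half-angle $\theta_n+\kappa/2$.

**Theorem B.1.** *Let $\kappa$ be sufficiently small, depending on $n$. Among $\kappa$-regular populations with origins in $[0,1]^n$, patterns of at most $n+1$ alternatives identify the demand, and patterns of at most $n$ alternatives do not.*

*Proof.* For sufficiency, use the Freudenthal triangulation of the lattice generated by the $he_i$, with vertices displaced randomly by a small multiple of $h$. The neighbors of $v$ are the points $v+h\sum_{i\in I}e_i$, for nonempty proper subsets $I\subset\{0,\dots,n\}$. The faces of its link are the chains of such subsets.

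Suppose $|v-x|>Ch$. Up to symmetry, every step by $he_0$ near $v$ lowers the cost. The family $\mathcal L_v$ of cheaper neighbors then contains $\{0\}$, omits $\{1,\dots,n\}$, and is closed under $I\mapsto I\cup\{0\}$. The inclusions $I\subset I\cup\{0\}\supset\{0\}$ contract its order complex to a point.

As in Lemma A.3, the numbers $1-\chi(\mathcal L_v)$ vanish at far vertices and sum to 1. They are bounded in terms of $n$. Alexander duality in the link, an $(n-1)$-sphere, gives $\iota(v)=(-1)^n(1-\chi(\mathcal L_v))$. So $(-1)^n$ times the analogue of (1), taken over vertices within $Ch$ of the cube, converges to $\mu$ as $h\to0$.

For necessity, take the ellipsoidal riders of Proposition 1 in $\mathbb R^n$. They are $\kappa$-regular when $H$ is near $I$ and $\kappa$ is small. Let $\partial$ be the symmetric matrix of operators $\frac12(1+\delta_{ij})\,\partial/\partial H_{ij}$, and put
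$$\mathcal D=\partial_g^\top\operatorname{adj}(\partial)\,\partial_g.$$

A choice among $b_1,\dots,b_n$ depends on $(H,g)$ only through the linear space of forms
$$\operatorname{tr}(H\Xi)-2g^\top w,\qquad\Xi=\sum_it_ib_ib_i^\top,\quad w=\sum_it_ib_i,\quad\sum_it_i=0.$$
The matrix $\sum_it_i(1,b_i)(1,b_i)^\top$ has size $n+1$ and rank at most $n$. Its determinant, $-w^\top\operatorname{adj}(\Xi)w$, is therefore zero. So the symbol of $\mathcal D$ vanishes on this space, and $\mathcal D$ annihilates the choice indicators.

Cayley's identity for symmetric matrices (see Caracciolo et al. 2013) states that
$$\det(\partial)(\det H)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{n-1}2\big)(\det H)^{s-1}.$$
Differentiating at $s=0$ gives $\det(\partial)\log\det H=c_n/\det H$, where $c_n=(n-1)!/2^{n-1}$. Since $H^{-2}=-\operatorname{tr}(\partial)\,\partial\log\det H$, we obtain
$$\mathcal D|x|^2=2\operatorname{tr}\big(\operatorname{adj}(\partial)H^{-2}\big)=-2nc_n\operatorname{tr}(\partial)\frac1{\det H}=\frac{2nc_n\operatorname{tr}H^{-1}}{\det H}>0.$$
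The densities (A.8), formed with this operator, give different demands and equal rates for all patterns of at most $n$ distinct alternatives. ∎
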